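# DUAL FEASIBLE FORESTS VERSUS DUAL FEASIBLE TREES FOR THE LINEAR ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *The forest algorithm of Akgül and Ekin keeps dual feasibility but need not follow the edges of the dual polyhedron. We determine, up to a logarithmic factor, how much this freedom can save on complete bipartite graphs. There are $n$ by $n$ problems which the algorithm solves from one Balinski tree in fewer than $2n$ pivots, while every walk through dual feasible trees from any Balinski tree to an optimal tree needs $\Omega(n^{3/2})$ pivots. Conversely, every run with $P\ge2$ pivots can be replaced by $O(P^{3/2}\log P)$ tree pivots, not necessarily monotone in the objective.*

Keywords: Assignment; dual feasible forests; dual simplex method; signatures; pivoting; lower bounds.

Balinski [3, 4] solved the assignment problem by pivoting from one dual feasible tree to another. Paparrizos [9] worked with forests and allowed temporary dual infeasibility. Akgül and Ekin [1] then found a forest algorithm which is dual feasible throughout. Their bound of $(n-1)(n-2)/2$ pivots equals Balinski's, so it does not show whether forests gain anything. On the polyhedral side, the diameter of the dual polyhedron is at most $(n-1)^2$, and this is sharp [2]. Borgwardt, Finhold and Hemmecke [5] showed that $2n-2$ steps suffice if one may cross the interior along circuit directions, but their walks are built from knowledge of the target vertex.

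We compare the two kinds of pivots on one and the same problem: how much shorter can a run of the forest algorithm be than the *shortest* sequence of tree pivots? The answer is governed by the exponent $3/2$. Theorems 1 and 3 give problems on which the algorithm is faster, by a factor of order $\sqrt n$, than every tree method started at a Balinski tree, whatever its pivot rule. Theorem 2 shows that, against the shortest tree walk with the same ends, the factor is always $O(\sqrt n\log n)$. This upper bound applies to every method which moves through dual feasible forests without isolated nodes. We know of no earlier result in either direction beyond the general diameter bounds of [2, 6].

## 1. PRELIMINARIES

The graph is complete bipartite, with $n\ge2$ rows and $n$ columns. The edge $(u,v)$ is directed from row $u$ to column $v$ and has cost $c_{uv}$. We use **prices** $\pi=-y$, where $y$ is the dual vector of [1], so that reduced costs are
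$$w_{uv}=c_{uv}+\pi_v-\pi_u .$$
Prices are feasible if $w\ge0$. If $w_{uv}=0$, the edge is **tight**, and we say that $u$ is tight with $v$.

Forests and trees span all $2n$ nodes, unless they are components of a forest. A forest is **dual feasible** if some feasible prices make all its edges tight. It is **covering** if it has no isolated node. A dual feasible tree determines its prices up to a constant. We call the tree **optimal** if these prices solve the dual problem, that is, if the tight edges contain a perfect matching.

A **tree walk** is a sequence of dual feasible trees, each obtained from the preceding one by a **tree pivot**, the exchange of one edge. Let $\operatorname{dist}(T,T')$ be the least number of pivots in a tree walk from $T$ to $T'$. Every dual simplex method, and the signature method [3], performs a tree walk.

A **forest walk** is a sequence of covering dual feasible forests, each obtained from the preceding one by adding an edge (a **link**) or deleting an edge (a **cut**). For nondegenerate costs, tree walks follow the edges of the dual polyhedron, while forest walks move through its bounded faces.

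We recall the algorithm of [1]. It starts from the **Balinski tree** of a row $r$. This tree joins $r$ to all columns, with $\pi_v=-c_{rv}$, and joins every other row $u$ to a column minimizing $c_{uv}+\pi_v$. Let $T_+$ be the component of $r$ in the current forest, rooted at $r$, and let $T_-$ be the rest. There are two operations.

* **Decompose.** While $T_+$ has a column of degree at least 3, take one nearest to $r$ and cut the edge to its parent.
* **Link.** Find an edge of least reduced cost $\varepsilon$ from a row of $T_-$ to a column of $T_+$. Raise all prices in $T_-$ by $\varepsilon$ and add the edge.

After an initial decompose, the algorithm performs **pivots**, each consisting of a link and a decompose, until $T_-$ is empty. The forests are dual feasible and the last one is an optimal tree [1].

**LEMMA 1:** *A run with $P$ pivots is a forest walk with $P$ links.*

*Proof:* We must show that no cut isolates a node. The column of a cut edge keeps degree at least 2. Its row, if different from $r$, keeps the edge to its own parent. As for $r$, a forest has fewer than $2n$ edges, so some column has degree less than 2. A column which reaches degree 2 never falls below it. Hence that column is still a leaf attached to $r$. □

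**LEMMA 2:** *Every dual feasible forest $F$ lies in a dual feasible tree $T$. If $F$ is covering, $T$ can be chosen so that the edges of $T\setminus F$ have their columns in distinct components of $F$.*

*Proof:* Raise the price of each isolated row until one of its edges is tight, and add that edge. Now every component contains a column. Let $X$ be a component containing a row. Raise the prices in $X$ until an edge from a row of $X$ to a column outside is tight. Add this edge, absorb the component of its column into $X$, and repeat. Each absorbed component is entered once. □

A tree as in the second statement will be called a **rooted extension** of $F$.

## 2. THE LOWER BOUND

The example has $k$ gadgets. In each, $k$ rows must reach $k$ columns whose costs have the Monge form familiar from hard assignment problems [8]. Doing so directly takes about $k^2/2$ pivots. Additional rows, the lifters, offer a shortcut, and the forest algorithm takes it. Meanwhile, about $k^2/2$ small components float in $T_-$ at no expense. A tree has to attach all of them, and each shortcut forces a different set of attachments.

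Fix $k\ge2$. For $1\le g,j\le k$ put
$$N=\frac{k(k-1)}2,\qquad M=10k^2,\qquad t_g=4gM,\qquad \tau=(4k+4)M,$$
$$b_j=6kj-2j^2,\qquad q_j=5k^2-b_j .$$
Thus $0<b_1<\dots<b_k=4k^2$.

The rows are:

* the root $r$ and two rows $x,x'$;
* the **keepers** $s_m,s'_m$, for $1\le m\le N$;
* for each gadget $g$, the **main rows** $h_{g,1},\dots,h_{g,k}$ and the **lifters** $l_{g,0},\dots,l_{g,k}$.

The columns are:

* two columns $v_0$ and $Z$;
* the **satellites** $S_1,\dots,S_N$;
* for each gadget $g$, the **block** $B_g=\{z_{g,1},\dots,z_{g,k}\}$;
* one **exit** $\operatorname{ex}(u)$ for each row $u$ which is $x$, an $s_m$, or a lifter.

Both counts equal $n=3+2N+k(2k+1)=3k^2+3$.

Each row has a **default** cost, which applies to every column not listed for it below.

| Row | Listed costs | Default |
|---|---|---|
| $r$ | none | $0$ |
| $x'$ | $0$ to $Z$ | $2\tau$ |
| $x$ | $0$ to $Z$; $\;t_g+9k^2-q_j-1$ to each $z_{g,j}$; $\;\tau$ to its exit | $2\tau$ |
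| $s_m,\ s'_m$ | $0$ to $S_m$; $\;2(k+1+g)M$ to all of $B_g$, for each $g$; $\;\tau$ from $s_m$ to its exit | $2\tau$ |
| $h_{g,i}$ | $0$ to $Z$; $\;t_g+3k^2+6kj-4ij$ to each $z_{g,j}$ | $2\tau$ |
| $l_{g,0}$ | $(*)$; $\;t_g+b_j$ to each $z_{g,j}$; $\;t_g+5k^2$ to its exit | $t_g+M$ |
| $l_{g,j}$, $j\ge1$ | $(*)$; $\;t_g$ to $z_{g,j}$; $\;t_g+q_j+1$ to its exit | $t_g+M$ |

Here $(*)$ stands for the costs common to all lifters of gadget $g$: they pay $0$ to $Z$, $2gM$ to every satellite, and $t_f+M$ to every column of $B_f$ with $f<g$.

All costs are integers between $0$ and $2\tau=O(n^{3/2})$. In each row the default is the largest entry. Each row other than $r$ has exactly one zero, so the Balinski tree of $r$ consists of the edges of cost zero.

**LEMMA 3:** *Started at the Balinski tree of $r$, the algorithm makes exactly $k(5k+1)+N+1$ pivots, however ties are broken. Some optimal assignment matches every $h_{g,i}$ with $z_{g,i}$.*

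*Proof:* Define the time $t$ as the sum of the steps $\varepsilon$, and let the prices in $T_-$ rise continuously at unit speed. All prices start at zero. The initial decompose cuts $(r,Z)$ and all $(r,S_m)$.

We claim that the gadgets are then treated in turn according to the following timetable. Here $\theta=t-t_g$, the index $g$ is omitted, and $1\le i,j\le k$.

| | $\theta$ | Link | Cut |
|---|---|---|---|
| (a) | $0$ | $(l_j,z_j)$ | $(l_j,Z)$ |
| (b) | $b_j$ | $(l_0,z_j)$ | $(r,z_j)$ |
| (c) | $5k^2$ | $(l_0,\operatorname{ex}(l_0))$ | $(l_0,Z)$ |
| (d) | $8k^2-2i^2$ | $(h_i,z_i)$ | $(l_0,z_i)$ |
| (e) | $8k^2-2i^2+1$ | $(l_i,\operatorname{ex}(l_i))$ | $(h_i,Z)$ |
| (f) | $9k^2$ | $(x,z_j)$ | $(l_j,z_j)$ |

Lines (d) and (e) alternate for $i=k,\dots,1$. Finally, at time $\tau$, the row $x$ and all $s_m$ are linked to their exits, with no cuts. Simultaneous pivots may occur in any order.

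First, the listed links do produce the listed cuts. In (a), (c) and (e), the link enters a column of degree 1. The only column of degree at least 3 in the attached component is $Z$, which is adjacent to $x$, to $x'$ and to the row through which it is reached. In (b), (d) and (f), the link enters a column of degree 2, which is then cut from its parent. At time $\tau$, all columns of the attached components have degree 2.

Under the timetable, $Z$ and the satellites have price $t$. The exits and $v_0$ have price 0. The price of $z_j$ rises from $0$ to $q_j$ between (b) and (c), rises by 1 between its pivots (d) and (e), and rises steadily after (f). Consequently,
$$\pi_{z}\ge \max\{0,\;t-t_g-9k^2\}\quad (z\in B_g).$$
Every row has price at most $t$, and a lifter of gadget $g$ has price at most $t_g+5k^2$.

By induction on the pivots, it remains to check that the tight edges from $T_-$ to $T_+$ are always exactly the pending links scheduled for the current time. There are four kinds of edges outside the forest.

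*Edges which are never tight.* The bounds above dispose of:

* the default edges of rows other than $r$;
* the edges from lifters to satellites;
* the edges into $B_g$ of cost at least $t_g+M$.

The last class includes the edges from keepers to blocks and from lifters to earlier blocks.

*Edges $(h_i,z_j)$ within a gadget.* Until its pivot (e), the row $h_i$ has price $t$, so these reduced costs do not increase. From (c) until that pivot,
$$w_{h_iz_j}=8k^2-2i^2+2(j-i)^2-\theta+(\pi_{z_j}-q_j),$$
where the last term is nonnegative. Hence $(h_i,z_i)$ first becomes tight at (d), and the other edges have reduced cost at least 1 up to (e). The price of $h_i$ is then constant until (f), after which it rises together with the whole block. So the other edges never become tight.

*The remaining links.* Before its scheduled time, a link in (a), (b), (c) or at time $\tau$ has reduced cost equal to the time left. The link in (e) has reduced cost $t_g+q_i+1-\pi_{l_i}$, which first vanishes at (e). The reduced cost of $(x,z_j)$ does not increase, and it equals $9k^2-\theta$ between (e) and (f).

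*Edges already cut.* Either the row of such an edge stays in $T_+$ for good, or its column is $Z$ and its row is a lifter or a main row. The column $Z$ stays in $T_-$ until $x$ is linked to its exit, and after that only keepers are left as rows of $T_-$. So no cut edge is a candidate again.

This proves the timetable and the count. The last tree contains a perfect matching: $r$ takes $v_0$, $x'$ takes $Z$, $s'_m$ takes $S_m$, $h_{g,i}$ takes $z_{g,i}$, and every other row takes its exit. □

We turn to tree walks. Fix a gadget $g$. Give $z_{g,j}$ the **position** $j$, and give every column outside $B_g$ the position 0.

**LEMMA 4:** *Let $1\le j<i\le k$. Suppose that, for some feasible prices, $h=h_{g,i}$ is tight with a column $v'$ of position less than $j$ and with a column $v''$ of position greater than $j$. Then every row $u\ne h$ which is tight with $z=z_{g,j}$ is a lifter of gadget $g$.*

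*Proof:* Put $\varphi(v)=c_{uv}-c_{hv}$. For $v\in\{v',v''\}$ we have
$$c_{uz}+\pi_z\le c_{uv}+\pi_v,\qquad c_{hv}+\pi_v\le c_{hz}+\pi_z .$$
Therefore $\varphi(z)\le\min\{\varphi(v'),\varphi(v'')\}$. We show that this fails if $u$ is not a lifter of $g$.

If $u=h_{g,i'}$, then $\varphi(v)$ is $4(i-i')$ times the position of $v$. This is strictly monotone in the position.

If $u=x$, then $\varphi\le0$ at position 0, while
$$\varphi(z_{g,p})=k^2-1+2p(2i-p)$$
is positive and strictly increasing for $1\le p\le i$. Hence $\varphi(z)>\varphi(v')$.

In all other cases, the costs of $u$ are constant on $B_g$. Those of $h$ increase strictly along $B_g$, so $\varphi(z)>\varphi(v'')$. □

**LEMMA 5:** *Suppose that a dual feasible tree contains an edge $(l,z)$, where $l$ is a lifter of gadget $g$ and $z\in B_g$. Then, for every $m$, it contains an edge from a lifter of $g$ to $S_m$, or an edge from $s_m$ or $s'_m$ to $B_g$.*

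*Proof:* Normalize $\pi_z=0$. Since $c_{lz}\ge t_g$, we have $\pi_l\ge t_g$. Feasibility gives
$$\pi_v\ge t_g-c_{lv}\quad\text{for all columns }v,\qquad \pi_u\le c_{uz}\quad\text{for all rows }u. \tag{1}$$
Some edge of the tree joins $\{S_m,s_m,s'_m\}$ to the other nodes.

Suppose that it is $(u,S_m)$, with $u\ne s_m,s'_m$. By (1),
$$c_{uz}-c_{uS_m}\ge\pi_{S_m}\ge 2gM .$$
If $u$ is not a lifter, then $c_{uS_m}$ is its default, and the left side is at most 0. If $u$ is a lifter of a gadget $f\ne g$, the left side is
$$(4\min\{f,g\}+1-2f)M\le(2g-1)M .$$
So $u$ is a lifter of $g$.

Suppose instead that the edge is $(s,v)$, with $s\in\{s_m,s'_m\}$ and $v\ne S_m$. By (1),
$$c_{sv}-c_{lv}\le c_{sz}-t_g=(2k+2-2g)M .$$
If $v\in B_f$ with $f\ne g$, the left side is
$$(2k+1+2f-4\min\{f,g\})M\ge(2k+3-2g)M .$$
If $v$ lies in no block, the left side is at least $\tau-t_g-M=(4k+3-4g)M$, which is again too large. So $v\in B_g$. □

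**THEOREM 1:** *For $k\ge2$ and $n=3k^2+3$, the forest algorithm solves the above problem from the Balinski tree of $r$ in fewer than $2n$ pivots. Every tree walk from that tree to an optimal tree has at least $k^2(k-1)/2$ pivots.*

*Proof:* By Lemma 3, the algorithm makes $(11k^2+k+2)/2<2n$ pivots.

Let $E_g$ consist of the edges from the main rows of $g$ to $B_g$, from the lifters of $g$ to satellites, and from keepers to $B_g$. The sets $E_g$ are pairwise disjoint and avoid the initial tree. A tree pivot brings in one edge. So it suffices to show, for each $g$, that at least $N$ edges of $E_g$ occur in the walk.

If some tree of the walk has an edge from a lifter of $g$ to $B_g$, this follows from Lemma 5. Assume that none has. We show that all $N$ edges $(h_{g,i},z_{g,j})$ with $j<i$ occur.

Fix $j<i$ and write $h=h_{g,i}$. In the first tree, $h$ is tight only with $Z$. In the last, it is tight with $z_{g,i}$, by Lemma 3 and complementary slackness. Let $T'$ be the first tree in which $h$ is tight with a column of position greater than $j$, and let $T$ be its predecessor.

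The two trees share an edge at $h$. Otherwise $h$ would be a leaf of both and they would agree elsewhere. They would then have the same prices, since $\pi_h=\min_v(c_{hv}+\pi_v)$, contrary to the choice of $T'$.

Let $(h,v')$ be a shared edge. The position of $v'$ is at most $j$. If it equals $j$, we are done. Otherwise Lemma 4 applies to the prices of $T'$. An edge of $T'$ at $z_{g,j}$ then comes from $h$ or from a lifter of $g$, and we have excluded the latter. □

## 3. THE UPPER BOUND

We now allow arbitrary costs, degenerate or not. The plan is to divide a forest walk into short pieces and to bridge each piece by a different route.

We first need an auxiliary bound for trees with many edges in common. As in [6], we contract the common edges. The general bound of [6] is cubic in the number of remaining nodes, but we can do better when every column meets a contracted edge.

**LEMMA 6:** *Let $\Phi$ be a forest with $\nu$ components and no isolated column. Any two dual feasible trees containing $\Phi$ are at distance at most $\nu(2\ln\nu+3)$.*

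*Proof:* Call the components of $\Phi$ **cells**. Each contains a row. Fix a cell $\rho$ which contains a column. A tree containing $\Phi$ induces a tree with $\nu-1$ directed arcs on the cells.

A **dead end** is a cell other than $\rho$ with no outgoing arc. It contains a column, because a cell consisting of one row has an outgoing arc. We first remove all dead ends.

For a dead end $D$, let $A_D$ be the set of cells from which no directed path, even of length zero, leads to $\rho$ or to another dead end. Every cell of $A_D$ has a path to $D$, and no arc leaves $A_D$. These sets are disjoint. Let $m_D$ be the number of arcs with head in $A_D$. If there are $p$ dead ends, choose $D$ with $m_D\le(\nu-1)/p$.

Some arc $f$ enters $A_D$ from outside. Delete it. Let $X$ be the side containing its head, and $Y$ the other side. Then $A_D\subseteq X$. The tail of $f$ has a path avoiding $A_D$ to $\rho$ or to another dead end, so $Y$ contains a column. Raise the prices in $X$ until an edge from a row of $X$ to a column of $Y$ is tight, and add that edge. This is a tree pivot which keeps $\Phi$.

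No dead end is created, since the tail of $f$ is $\rho$ or has another outgoing arc. Suppose that no dead end disappears. Paths to $\rho$ and to the other dead ends did not use $f$, so $A_D$ does not grow. The new arc has its head outside $A_D$, so $m_D$ decreases.

We repeat with the same $D$. As $m_D\ge1$ while $D$ is a dead end, some dead end disappears within $(\nu-1)/p$ pivots. Summing over $p$, all dead ends disappear within $\nu(1+\ln\nu)$ pivots. Every cell except $\rho$ then has exactly one outgoing arc, and these arcs lead to $\rho$.

Do this for both given trees, obtaining $T^1$ and $T^2$. Normalize their prices $\pi^1,\pi^2$ to agree on $\rho$. The difference $\pi^1-\pi^2$ is constant on cells. It does not increase along an arc of $T^1$, which is tight for $\pi^1$ and feasible for $\pi^2$. Likewise, it does not decrease along an arc of $T^2$. Following the paths to $\rho$ gives $\pi^1=\pi^2$.

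Now replace the outgoing arcs of $T^1$ by those of $T^2$, in order of increasing depth in $T^2$. Every cell keeps a path to $\rho$, so each step is a tree pivot. This takes fewer than $\nu$ further pivots. □

The next lemma is the main step. It moves between two price vectors along their coordinatewise maxima, which is the device of tropical segments [7].

**LEMMA 7:** *Let $F,F'$ be covering dual feasible forests whose symmetric difference has at most $d$ edges, and let $F$ have at most $K$ components. If $T,T'$ are rooted extensions of $F,F'$, then*
$$\operatorname{dist}(T,T')\le\big((d+1)(d+2)+K+d\big)\big(2\ln(K+d)+3\big).$$

*Proof:* Let $H=F\cap F'$. Its components are now the cells, and their number is $\kappa\le K+d$. Call a cell **lone** if it is a single column. Since $F$ is covering, the number of lone cells is some $q\le d$.

For each cell $C$, choose an edge $e(C)\in T\setminus H$ whose column lies in $C$, if there is one. Choose $e'(C)\in T'\setminus H$ in the same way. Both exist when $C$ is lone.

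The $\kappa-|F\setminus H|-1$ edges of $T\setminus F$ have their columns in distinct cells. Hence $e(C)$ is undefined for at most $|F\setminus H|+1$ cells. Similarly, $e'(C)$ is undefined for at most $|F'\setminus H|+1$ cells.

Let $\pi,\pi'$ be the prices of $T,T'$, and put $\Delta=\pi-\pi'$. This is constant on cells, and
$$\Delta_u\ge\Delta_v\ \text{ for }(u,v)\in T,\qquad \Delta_u\le\Delta_v\ \text{ for }(u,v)\in T'. \tag{2}$$
Number the cells $C_1,\dots,C_\kappa$ by nondecreasing $\Delta$, so that the cell containing the row of $e'(C)$ always precedes $C$. This is possible by (2), since $T'$ has no cycle. For $0\le s\le\kappa$ define, omitting undefined edges,
$$G_s=H\cup\{e'(C_a):a\le s\}\cup\{e(C_a):a>s\}.$$
Then $G_0\subseteq T$ and $G_\kappa\subseteq T'$.

*Each $G_s$ is a forest with at most $d+2$ components.* Each cell is entered by at most one chosen edge, so a cycle through several cells would be directed. If it contained a cell of index at most $s$, its predecessor on the cycle would have a smaller index. The whole cycle would then lie in $T'$. Otherwise it would lie in $T$. So there is no cycle, and the number of components equals the number of cells whose chosen edge is undefined.

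*For $s\ge1$, all edges of $G_{s-1}\cup G_s$ can be made tight together.* Put $\lambda=\Delta(C_s)$ and
$$\hat\pi=\max\{\pi,\ \pi'+\lambda\}$$
coordinatewise. These prices are feasible. They equal $\pi$ where $\Delta\ge\lambda$, and $\pi'+\lambda$ where $\Delta\le\lambda$. By (2), both ends of $e(C_a)$ lie in the first region when $a\ge s$. Both ends of $e'(C_a)$ lie in the second when $a\le s$. These edges, and those of $H$, are therefore tight.

*For $s\ge1$, there are dual feasible trees $T_s^-\supseteq G_{s-1}$ and $T_s^+\supseteq G_s$ at distance at most 1.* If $G_{s-1}\cup G_s$ is a forest, extend it to a single tree by Lemma 2. Otherwise $e'(C_s)$ closes a cycle in $G_{s-1}$, and this cycle contains $e(C_s)$ because $G_s$ is a forest. Extend $G_{s-1}$ to $T_s^-$. On each component of $G_{s-1}$, the prices of $T_s^-$ differ from $\hat\pi$ by a constant. So $e'(C_s)$ is tight for them, and exchanging it for $e(C_s)$ gives $T_s^+$.

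Let $s_1<\dots<s_q$ be the indices of the lone cells. Put $s_0=0$, $s_{q+1}=\kappa+1$, $T_0^+=T$ and $T_{\kappa+1}^-=T'$. For $0\le a\le q$, both $T^+_{s_a}$ and $T^-_{s_{a+1}}$ contain
$$\Phi_a=G_{s_a}\cap G_{s_{a+1}-1}.$$
No column is isolated in $\Phi_a$: a lone column has the same edge in both forests, and $H$ covers the other columns. The number of components of $\Phi_a$ is at most $\kappa$, and also at most $d+2+(s_{a+1}-1-s_a)$. These numbers add up to at most $(q+1)(d+2)+\kappa-q$.

Apply Lemma 6 to each $\Phi_a$, and add at most one pivot for each lone cell. This gives the stated bound. □

**THEOREM 2:** *Suppose that two dual feasible trees $T,T'$ are joined by a forest walk with $P\ge1$ links, and let $K=\min\{P+1,n\}$. Then*
$$\operatorname{dist}(T,T')=O\big(P\sqrt K\log K\big),$$
*with an absolute constant. In particular, this holds for the first and last trees of any run of the forest algorithm with $P$ pivots.*

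*Proof:* The walk begins and ends with trees, so it has exactly $P$ cuts. Each of its forests thus has at most $P+1$ components. Being covering, it also has at most $n$.

Put $d=\lceil\sqrt K\,\rceil\le 2P$. Divide the $2P$ steps into at most $4P/d$ consecutive pieces of at most $d$ steps. Choose a rooted extension of the forest at each division point. The trees $T$ and $T'$ are their own rooted extensions. By Lemma 7, consecutive chosen trees are at distance $O(K\log K)$. Adding over the pieces proves the bound, and Lemma 1 gives the last assertion. □

For $P\ge2$ the bound is $O(P^{3/2}\log P)$, and it is always $O(P\sqrt n\log n)$. By Theorem 1, neither $P^{3/2}$ nor the factor $\sqrt n$ can be lowered.

## 4. VARIATIONS

In Theorem 1, a tree method might do better by choosing another root, and the example is degenerate. Both restrictions can be removed.

**THEOREM 3:** *Let $n\ge29$ and $k=\lfloor\sqrt{(n-5)/6}\rfloor$. There is a nonempty open set of $n$ by $n$ cost matrices with the following properties.*

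(i) *From the Balinski tree of a fixed row $r$, the forest algorithm makes fewer than $2n$ pivots.*

(ii) *Every tree walk from a Balinski tree of any row to an optimal tree has at least $k^2(k-1)/2$ pivots.*

*Proof:* Take two copies of the example which share only $r$ and $v_0$. This uses $6k^2+5$ rows and as many columns. Fill up to size $n$ with rows having cost 0 to a private new column and default $2\tau$. Every entry not yet defined is the default of its row.

The new default edges of rows other than $r$ never become tight. So both copies follow the timetable of Lemma 3 side by side, with $11k^2+k+2<2n$ pivots in all.

Now let $u$ be any row, and choose a copy in which $u$ is not one of the unshared rows. On all columns of that copy, $u$ has its default cost, which is its largest. In a Balinski tree of $u$, each unshared row of the copy is therefore tight only with its own column of cost zero. Lemmas 4 and 5 remain valid for this copy, since the additional rows are constant on it and the additional columns behave like $v_0$. The proof of Theorem 1 gives (ii).

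Finally, the signs of finitely many linear forms in the costs decide which trees are dual feasible, which edges are tight for them, and which choices the algorithm may make. A form which is nonzero at our matrix keeps its sign nearby. Hence a run, a Balinski tree, a dual feasible tree or an optimal tree for a nearby matrix is also one for ours. Both properties persist. □

The open set contains nondegenerate matrices. For these, (ii) bounds the ordinary distance in the graph of the dual polyhedron. The theorem does not cover methods which start from other trees or pivot in a sequence of subproblems.

Theorem 2 does need covering forests. If isolated nodes are allowed, any two dual feasible trees are joined with $2n-1$ links, by way of the empty forest, although their distance can be $(n-1)^2$ [2]. For a pair at that distance, Theorem 2 shows that every walk through covering forests needs $\Omega(n^{3/2}/\log n)$ links.

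The tree walk in Theorem 2 is constructed from the given forest walk and need not improve the dual objective at each step. We do not know whether it can be made monotone, or whether the logarithm can be removed.
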